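# THE NODE-EDGE WEIGHTED 2-EDGE CONNECTED SUBGRAPH PROBLEM: SEPARATION IN SERIES-PARALLEL GRAPHS BY ONE RECURRENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a connected graph with a root $r$. Baïou and Correa found two families of valid inequalities for the polytope of 2-edge connected subgraphs of $G$ rooted at $r$, and showed that they can be separated in polynomial time when $G$ is series-parallel. Their argument combines necessary conditions for facets, a classification of the inequalities, minimum cuts and shortest paths. We replace all of these by a single recurrence. It returns a most violated inequality of each family, for any rational point with nonnegative edge coordinates. Independently, we give a short proof of the classification for series-parallel graphs, stated up to redundant inequalities. Finally, we show that separating the union of the two families is NP-hard in general graphs with parallel edges.

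*Key words and phrases.* Polyhedral combinatorics, separation, series-parallel graphs.

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with at least two nodes, and let $r\in V$ be a *root*. Parallel edges are allowed, but loops are not. A graph is *series-parallel* if none of its subgraphs is a subdivision of $K_4$. Given weights on nodes and edges, the problem $r$-2ECSP asks for a lightest 2-edge connected subgraph through $r$. It was introduced by Baïou and Correa [2]. For the spanning and Steiner versions, which have edge variables only, complete linear descriptions in series-parallel graphs are due to Mahjoub [7] and to Baïou and Mahjoub [3].

We keep the notation of [2]. For $S\subseteq V$, let $\bar S=V\setminus S$, and let $G(S)$ be the subgraph induced by $S$. For $W\subset S$, the edges between $W$ and $S\setminus W$ form the set $\delta_S(W)$, and $\delta(W)=\delta_V(W)$. Sums of coordinates are written $x(F)$ and $y(U)$. The polytope $r$-2ECSP$(G)$ is the convex hull of the integer solutions of

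$$x(\delta(W))\ge 2y_v \qquad (r\in W\subset V,\ v\notin W), \tag{1}$$

$$0\le x_e\le y_v \qquad (v\in V,\ e \text{ incident to } v), \tag{2}$$

$$y_v\le 1 \qquad (v\in V). \tag{3}$$

Take $r\in W\subset S\subseteq V$ and $v\in S\setminus W$. Let $F$ be a maximal forest of $G(\bar S)$, that is, a union of spanning trees of its components. The inequalities numbered (9) and (10) in [2] are

$$x(\delta_S(W))+2y(\bar S)-2x(F)\ge 2y_v, \tag{4}$$

$$x(\delta_S(W)\setminus\{e\})+y(\bar S)-x(F)\ge y_v\qquad (e\in\delta_S(W)). \tag{5}$$

Both are valid. Indeed, at an integer solution, $y(\bar S)-x(F)$ counts the components of a forest on the chosen nodes of $\bar S$. If there are no such nodes, then $x(\delta_S(W))=x(\delta(W))\ge 2y_v$.

The main conclusion of [2] is that, in a series-parallel graph, a point satisfying (1)–(3) can be separated from (4) and (5) in polynomial time. The proof there has four parts. Necessary conditions for facets are derived (Lemma 9). These are used to sort the inequalities into two classes (Theorem 12). The first class is separated by minimum cuts in an auxiliary network (Lemmas 10 and 11), and the second by shortest paths in another network.

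Our proof needs none of these parts. An inequality amounts to a labelling of the nodes by three labels together with a forest, and the best such pair can be found by removing one node at a time. The only result we use without proof is the following.

**Dirac's theorem** [5]. *Every nonempty simple graph of minimum degree at least three contains a subdivision of $K_4$.*

The elimination method is classical; see Takamizawa, Nishizeki and Saito [9]. Completing a node of small degree to a triangle before removing it follows the Steiner tree algorithm of Wald and Colbourn [10]. Cost tables indexed by node labels are used in the same way for binary constraint problems, for instance by Scott and Sorkin [8]. Polynomial separation could also be deduced from the much heavier general theory of Arnborg, Lagergren and Seese [1] for graphs of bounded tree-width. What we add is the encoding of (4) and (5) that reduces the whole proof to formula (6) below. We are not aware of an earlier proof of this kind for these inequalities.

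Section 2 contains the entire proof of the separation theorem. Section 3, which is independent of it, recovers the classification. Section 4 treats general graphs. The results of [2] on dimension and on sufficient conditions for facets are not revisited.

## 2. Separation

**2.1. A labelling problem.** Let $H=(N,A)$ be a connected simple graph with at least two nodes, and let $L=\{1,0,-1\}$. Each edge $uw$ carries a *table*

$$c_{uw}(p,q,i)\in\mathbb Q\cup\{+\infty\}\qquad (p,q\in L,\ i\in\{0,1\}),$$

with the convention $c_{wu}(q,p,i)=c_{uw}(p,q,i)$. A *solution* is a pair $(\lambda,z)$, where $\lambda\in L^N$ and $z\in\{0,1\}^A$ is the incidence vector of a forest. Its *cost* is

$$\sum_{uw\in A}c_{uw}(\lambda_u,\lambda_w,z_{uw}).$$

**Lemma 1.** *If $H$ is series-parallel, a solution of minimum cost can be found in polynomial time.*

*Proof.* If $|N|=2$, take a smallest entry of the only table. Otherwise, Dirac's theorem gives a node $m$ of degree one or two. If the degree is two, let $u,w$ be the neighbors of $m$. If it is one, let $u$ be the neighbor of $m$ and let $w$ be another neighbor of $u$. If an edge of the triangle $muw$ is missing, add it, with entries $0$ for $i=0$ and $+\infty$ for $i=1$. This does not affect the solutions of finite cost.

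Now delete $m$. The resulting graph $H'$ is simple and connected. It is series-parallel, because the original graph $H$ either contains $H'$ or is $H'$ with $uw$ subdivided. Keep all tables except that of $uw$, which becomes

$$c'_{uw}(p,q,i)=\min_{\substack{s\in L,\ \ j,k,l\in\{0,1\}\\ j+kl=i}}\big\{c_{uw}(p,q,j)+c_{um}(p,s,k)+c_{mw}(s,q,l)\big\}. \tag{6}$$

Let $z$ be a 0/1 vector on the edges of $H$, with values $j,k,l$ on $uw,um,mw$. Let $z'$ agree with $z$ on $H'$, except that $z'_{uw}=j+kl$. Then $z$ is the incidence vector of a forest if and only if $z'$ is:

- if $kl=0$, no cycle of $z$ passes through $m$, and $z'$ is the restriction of $z$;
- if $kl=1$ and $j=0$, then $z$ is $z'$ with $uw$ subdivided;
- if $kl=1$ and $j=1$, then $z$ contains a triangle and $z'_{uw}=2$.

So the solutions for $H$ arise exactly by taking a solution $(\lambda',z')$ for $H'$ and choosing a label $s$ for $m$ and values $j,k,l$ with $j+kl=z'_{uw}$. By (6), the cheapest such choice has the same cost as $(\lambda',z')$. It therefore suffices to solve the problem for $H'$ recursively and extend the answer by a minimizer in (6).

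There are $|N|-2$ steps, each updating one table of constant size. Every finite entry is a sum of input entries, at most one from each table, so all numbers have polynomial length. □

**2.2. Separation of inequalities (4) and (5).**

**Theorem 2.** *Let $G$ be a connected series-parallel graph with root $r$, and let $(\bar x,\bar y)$ be a rational point with $\bar x\ge0$. For each of the families (4) and (5), one can in polynomial time find a most violated inequality or conclude that none is violated.*

*Proof.* Put $\kappa=2$ for (4) and $\kappa=1$ for (5). Fix $v\ne r$ and, for (5), also $e\in E$. There are at most $|V||E|$ choices, so it is enough to minimize the left-hand side for each of them. We may let $F$ range over all forests of $G(\bar S)$: since $\bar x\ge 0$, extending $F$ to a maximal forest never increases the left-hand side.

Let $H$ be the simple graph underlying $G$, and let $E_{uw}$ be the set of edges of $G$ between $u$ and $w$. A forest uses at most one edge of $E_{uw}$, and we may assume that it is one of largest $\bar x$-value. Thus $F$ can be viewed as a forest of $H$.

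Let the labels $1,0,-1$ stand for $W$, $\bar S$, $S\setminus W$, respectively, and put

$$c_{uw}(p,q,0)=\begin{cases}\bar x(E_{uw})&\text{if } pq=-1,\\ 0&\text{otherwise,}\end{cases}
\qquad
c_{uw}(p,q,1)=\begin{cases}-\kappa\max_{f\in E_{uw}}\bar x_f&\text{if } p=q=0,\\ +\infty&\text{otherwise.}\end{cases}$$

For (5), the pair $uw$ with $e\in E_{uw}$ receives instead the entry $\bar x(E_{uw}\setminus\{e\})$ when $pq=-1$ and $i=0$, and $+\infty$ in all other cases.

Next, charge each node $u$ the amount $\kappa\bar y_u$ if its label is $0$. Charge $+\infty$ if $r$ is not labelled $1$ or $v$ is not labelled $-1$. The charge of a node depends only on its label, so it can be added to the table of one incident edge.

The solutions of finite cost are now exactly the choices of $W$, $S$ and a forest $F$ of $H(\bar S)$ with $r\in W$, $v\in S\setminus W$ and, for (5), $e\in\delta_S(W)$. The cost of each is the corresponding left-hand side at $(\bar x,\bar y)$. Lemma 1 finds the minimum, which we compare with $\kappa\bar y_v$. □

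## 3. The two classes of inequalities

The classification in [2, Theorem 12] is no longer needed for separation, but it gives information on the polytope. It too has a short proof. The idea of pruning leaves and then exhibiting a $K_4$ comes from [2].

An inequality (4) or (5) is of *class 1* if $\bar S$ is an independent set. An inequality (4) is of *class 2* if

- $\delta_S(W)=\emptyset$,
- $F$ is a path spanning $\bar S$, with ends $u\neq w$, and
- $r$ and $v$ lie in different components of $G-\{u,w\}$, neither of which meets this path.

These are the inequalities over which the shortest path routine of [2] searches.

**Theorem 3.** *Let $G$ be connected and series-parallel. Every inequality (4) or (5) is a nonnegative combination of inequalities (2) and one inequality of class 1 or 2. Hence every facet of $r$-2ECSP$(G)$ defined by (4) or (5) is also defined by an inequality (2) or by an inequality of class 1 or 2.*

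*Proof.* Fix the inequality. Put $(D,\kappa)=(\emptyset,2)$ for (4) and $(D,\kappa)=(\{e\},1)$ for (5). Call $(C,U,F)$ a *barrier* if $C\subseteq E$, $U\subseteq V\setminus\{r,v\}$, $F$ is a forest of $G(U)$, and every $r$–$v$ path meets $C$ or $U$. Associate with it the inequality

$$x(C\setminus D)+\kappa\big(y(U)-x(F)\big)\ge\kappa y_v. \tag{7}$$

The given inequality belongs to the barrier $(\delta_S(W),\bar S,F)$. Starting there, apply the following operations for as long as one of them yields a barrier:

(a) delete an edge from $C$;

(b) delete from $U$ a node of degree at most one in $F$, together with its edge in $F$, if any;

(c) add an edge to $F$.

The process stops, because the nonnegative integer $|C|+2|U|-|F|$ decreases. Each step subtracts from the left-hand side of (7) a nonnegative multiple of $x_f$, of $y_u-x_f$, or of $y_u=(y_u-x_f)+x_f$, where $f$ is incident to $u$. So it suffices to treat the final barrier $(C,U,F)$.

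Redefine $S=V\setminus U$, and let $W$ and $Z$ be the node sets of the components of $G-U-C$ containing $r$ and $v$. Since (a) would open an $r$–$v$ path, every edge of $C$ joins $W$ to $Z$, and so $C=\delta_S(W)$. Since (b) would open such a path, every leaf of $F$ has neighbors in both $W$ and $Z$. By (c), $F$ is a maximal forest. Thus (7) is an inequality (4), an inequality (5), or, if $D\not\subseteq C$, half the sum of an inequality (4) and $x(C)\ge0$. If $F=\emptyset$, we obtain class 1.

Otherwise, let $P$ be a path in $F$ between two leaves $u$ and $w$, and let $I$ be its set of inner nodes. The sets $W,Z,I$ are disjoint. Each of them is connected and adjacent to both $u$ and $w$, except that $I$ is empty when $P$ is a single edge.

Suppose that two of these sets lie in the same component of $G-\{u,w\}$. Take a shortest path $Q$ in that graph joining two of them, say $X$ and $Y$, and call the third set $X'$. The set $J$ of inner nodes of $Q$ avoids all three. Then

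$$X\cup J,\qquad Y,\qquad X'\cup\{u\},\qquad \{w\}$$

are disjoint, connected and pairwise adjacent, so $G$ has a $K_4$ minor. A minor of maximum degree three also occurs as a subdivision [4, Section 1.7], and we have a contradiction.

Hence $r$ and $v$ lie in different components of $G-\{u,w\}$, neither of which meets $P$. As $u$ and $w$ alone block all $r$–$v$ paths, (a) forces $C=\emptyset$. Likewise, (b) forces $u$ and $w$ to be the only nodes of degree at most one in the forest $(U,F)$. This forest is therefore $P$, and we obtain class 2. □

**Remark.** Theorem 3 differs from the wording of [2, Theorem 12] in two respects, and both changes are needed.

First, redundant inequalities must be set aside, as the proof in [2] does implicitly. On a 4-cycle, two adjacent nodes taken as $\bar S$ give an inequality of neither class.

Second, the definition of class 2 in [2], unlike its algorithm, forbids inner nodes of the path to have any neighbor in $S$. Consider the graph with edges $ru,rw,vu,vw,um,mw,ua,am$, each doubled. With one copy each of $um$ and $mw$, the inequality $y_u+y_m+y_w-x_{um}-x_{mw}\ge y_v$ defines a facet of a full-dimensional polytope, by [2, Theorems 2 and 7]. Yet $m$ is adjacent to $a\in S$.

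## 4. Concluding remarks

In Section 2, the hypothesis on $G$ served only to supply a node of degree at most two at every step. Baïou and Correa close their paper by asking about separation in arbitrary graphs. Unless P = NP, some hypothesis on $G$ is necessary.

**Proposition 4.** *Given a rooted 2-edge connected graph, with parallel edges allowed, and a rational point satisfying (1)–(3), it is NP-complete to decide whether at least one of the inequalities (4), (5) is violated.*

*Proof.* A violated inequality is a certificate. For hardness, we use the unweighted Steiner tree problem, which is NP-complete [6, problem ND12]: given a connected graph $H$, a nonempty node set $R$ and an integer $K\ge1$, decide whether some tree of $H$ with at most $K$ edges contains $R$.

Add two nodes $r$ and $t$, each adjacent to all of $R$, and replace every edge by eight parallel copies. Put $\bar y_r=\bar y_t=1$, put $\bar y_u=\frac12$ for all other nodes, and put $\bar x_f=\frac12-\frac1{2K+2}\ge\frac14$ for all edges. Then (1)–(3) hold. If $G(\bar S)$ has $h$ components and $F$ is a maximal forest of it, then

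$$\bar y(\bar S)-\bar x(F)\ \ge\ \frac h2+\frac{|F|}{2K+2}, \tag{8}$$

with equality when $t\notin\bar S$.

A nonempty set $\delta_S(W)$ has at least eight edges, so a violated inequality has $\delta_S(W)=\emptyset$. By connectivity, $h\ge1$. Now (8) forces $v=t$, $h=1$ and $|F|\le K$. Every node of $R$ is adjacent to both $r\in W$ and $t\in S\setminus W$, and so lies in $\bar S$. Thus $(\bar S,F)$ gives the required tree.

Conversely, let $(\bar S,F)$ be such a tree, and take $W=\{r\}$ and $v=t$. Then $\delta_S(W)=\emptyset$, and equality in (8) shows that (4) is violated. □

This reduction does not settle the separation of (5) alone. Nor do we address the other question of [2], whether (1)–(5) describe $r$-2ECSP$(G)$ for series-parallel $G$.
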